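# Threshold Triggering at the Edge of Pathological Sampling: Inter-Event Limits for Distributed Observers with a Shared Trigger or with Local Triggers under Weak Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-run inter-event steps of the mixed time- and event-triggered observer of Wang, Shu and Chen are determined in two settings, for a leader with a skew-symmetric system matrix.

In the first, all followers share one trigger, measured in a norm adapted to a diagonalizable graph matrix. Suppose that the gain is small, the threshold decays slowly, and the modes that limit periodic broadcasting are non-real and initially excited. Then the inter-event steps settle near the period at which periodic broadcasting loses stability. For subexponential thresholds, they settle within a bounded number of clock ticks of it.

In the second, each follower uses its own trigger. The graph is undirected with rationally independent eigenvalues, and the limit is taken in which the sampling period approaches its first pathological value while events remain many ticks apart. For generic initial errors, the weighted broadcast rate lies between one half of and the full rate of the best multi-rate periodic schedule on the same time scale. Both constants are sharp. If the leader's highest frequency has multiplicity at least the number of followers, each follower's inter-event steps approach its period in that optimal schedule.

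## I. Introduction

A distributed observer lets a network of followers reconstruct the state of a leader
$$\dot v(t)=Sv(t),\qquad v(t)\in\mathbb R^n,\tag{1}$$
which only some of them can measure [2]. To save communication, a follower may broadcast only when its neighbors' prediction of its estimate is wrong by more than a decaying threshold [3], [4].

Wang, Shu and Chen [1] combined this mechanism with a periodic clock. They found all non-pathological clock periods and bounded the inter-event steps from below, leaving the finer relation between the two for later work. Their bounds, like the minimum inter-event times of more recent designs [5], do not say what the steps actually are. They also do not say whether the trigger improves on a well-chosen periodic schedule.

Elsewhere, these questions have been studied mainly in two settings. For thresholds proportional to the state, inter-event times have been described for planar systems [6], and they can be chaotic [7]. For noise-driven integrators, event triggering can do better [8] or worse [9] than periodic sampling. Neither setting covers a noise-free network with decaying thresholds.

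The closest results come from numerical analysis and optimization. Hall and Higham [10], [11] studied equilibria of adaptive Runge–Kutta codes in which the step size sits on the stability boundary, and gave conditions for their local stability. Arora, Li and Panigrahi [12] proved that normalized gradient descent on a positive definite quadratic approaches a two-cycle along the top eigenvector. Both concern one common step size. The first analysis is local, and the second needs a real spectrum.

This paper shows, in two settings with $S^T=-S$, that the boundary of pathological sampling determines the inter-event dynamics. The contributions are as follows.

1. For a trigger shared by all followers, the inter-event steps approach the stability limit of periodic broadcasting, up to an explicit order of error, from almost every initial state (Theorem 1). This requires a diagonalizable graph matrix, an adapted norm, non-real critical modes, a small gain and a slowly decaying threshold.
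2. For the local triggers of [1], the network follows a gradient flow tied to a convex program for allocating sampling rates. This holds on undirected graphs with generic weights, in a weakly damped, small-gain limit. For generic initial errors, event triggering then costs no more than the optimal periodic allocation and saves at most a factor of two (Theorems 2 and 3). The factor is sharp.
3. In the same limit, if the followers' initial errors at the leader's highest frequency are linearly independent, the local triggers solve the convex program. Each follower finds its own optimal period, although its trigger uses only its own prediction error (Theorem 3).

Section II gives the model and the technical lemmas. Sections III and IV treat the shared and the local triggers. Section V contains examples, and Section VI concludes.

**Notation:** $\jmath$ is the imaginary unit and $\otimes$ is the Kronecker product. Both $|\cdot|$ and $\|\cdot\|$ denote Euclidean norms. For $A,B\in\mathbb C^m$, $A\cdot B=\operatorname{Re}(A^*B)$. The mean of a function of $\vartheta\in[0,2\pi]^N$ is written $\langle\cdot\rangle$.

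## II. Objective Formulation

### A. Graph theory

Vertex $0$ is the leader and vertices $1,\dots,N$ are the followers. The weight $a_{ij}$ is positive if follower $i$ receives from $j\ne i$, and zero otherwise. The leader-following matrix $H$ has entries $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $j\neq i$. Its eigenvalues are $\lambda_1,\dots,\lambda_N$. The graph is called undirected if $H=H^T$.

**Assumption 1.** The graph has a spanning tree rooted at the leader, and $S^T=-S$.

Then $\operatorname{Re}\lambda_p>0$ for all $p$, and $S$ has eigenvalues $\jmath\omega_q$ with $\omega_q$ real. Every sum of constants and sinusoids is generated by such a leader.

### B. Mixed time- and event-triggered observers

Let $t_k=kh$ and $\hat\eta_0=v$. The observer of [1], with gain $\mu>0$, is
$$\dot\eta_i(t)=S\eta_i(t)+\mu\sum_{j=0}^Na_{ij}\big(\hat\eta_j(t_k)-\hat\eta_i(t_k)\big),\qquad t\in[t_k,t_{k+1}).\tag{2}$$
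If follower $i$ broadcasts at $t_k$, then $\hat\eta_i(t_k)=\eta_i(t_k)$. Otherwise $\hat\eta_i(t_k)=e^{Sh}\hat\eta_i(t_{k-1})$. All followers broadcast at $t_0$.

Let $\bar\eta_i(t_k)=\eta_i(t_k)-e^{Sh}\hat\eta_i(t_{k-1})$ be the prediction error. The *local triggers* of [1] are
$$\text{follower $i$ broadcasts at }t_k\iff\|\bar\eta_i(t_k)\|>f_i(t_k).\tag{3}$$
Their centralized counterpart, with a weight $P\succ0$ and the stacked error $\bar\eta$, is the *shared trigger*
$$\text{all followers broadcast at }t_k\iff\|(P^{1/2}\otimes I_n)\bar\eta(t_k)\|>f(t_k).\tag{4}$$
The number of clock ticks between the $l$-th and $(l+1)$-th broadcasts is the inter-event step. It is written $s_l^i$ for (3) and $s_l$ for (4).

Put $x_i(k)=e^{-St_k}(\eta_i-v)(t_k)$ and $y_i(k)=e^{-St_k}(\hat\eta_i-v)(t_k)$. Integrating (2) gives
$$x(k+1)=x(k)-\mu My(k),\qquad M=H\otimes\int_0^he^{-St}dt.\tag{5}$$
Here $y_i$ is constant between the broadcasts of follower $i$ and is reset to $x_i$ at each of them. The change of coordinates preserves the norms in (3) and (4).

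The objective is to find the long-run behavior of the inter-event steps.

### C. Technical lemmas

Let $Z$ be a normal matrix with spectral radius one. Let $\mathcal U$ be the span of its eigenvectors whose eigenvalues have modulus one. Consider unit vectors $u_l$ and numbers $d_l\ge-1$, $\rho_l\ge0$ satisfying
$$\rho_lu_{l+1}=(d_lI+Z)u_l,\qquad|1+d_{l+1}-\rho_l|\le\delta.\tag{6}$$
The next two lemmas are proved in Appendix A.

**Lemma 1.** Let $\delta=0$. If $-1<d_0\le0$ and $d_1,\dots,d_\nu>0$, then $d_1,\dots,d_\nu<1$ and $\sum_{l=0}^\nu\operatorname{artanh}d_l\le0$.

**Lemma 2.** Suppose that neither $1$ nor $-1$ is an eigenvalue of $Z$, and let $B>0$. There are $\delta_0,K_0>0$ such that every solution of (6) with $\delta\le\delta_0$, $\sup_ld_l\le B$ and $u_0\notin\mathcal U^\perp$ satisfies $\limsup_l|d_l|\le K_0\delta$.

The last lemma follows from known results.

**Lemma 3.** Let $\Phi$ be a continuous semialgebraic function of $\xi$, $\cos\vartheta_p$ and $\sin\vartheta_p$. If $\xi\mapsto\langle\Phi\rangle$ is $C^1$ on an open semialgebraic set, it has finitely many critical values there.

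Indeed, by [13], $\langle\Phi\rangle$ is a polynomial in globally subanalytic functions and their logarithms. It is therefore definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. Its critical set is a finite union of connected $C^1$ cells [14], and it is constant on each cell.

## III. Pathological Sampling and the Shared Trigger

### A. The stability limit of periodic broadcasting

The eigenvalues of $M$ are $\lambda_pc_q$, where $c_q=\int_0^he^{-\jmath\omega_qt}dt$. The period $h$ is non-pathological in the sense of [1] exactly when all of them have positive real parts.

If all followers broadcast every $s$ ticks, then $x$ is multiplied by $I-s\mu M$ in each period. This matrix is Schur if and only if
$$s<s^*:=\frac{\bar\mu}{\mu},\qquad\bar\mu:=\min_{p,q}\,2\operatorname{Re}\frac1{\lambda_pc_q}.\tag{7}$$
The number $\bar\mu$ is the upper end of the feasible gain interval in [1, Theorem 1]. The eigenvalues $\lambda_pc_q$ that attain the minimum are called *critical*.

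**Assumption 2.** The period $h$ is non-pathological, no critical eigenvalue is real, and $P^{1/2}HP^{-1/2}$ is normal.

Such a $P$ exists whenever $H$ is diagonalizable over $\mathbb C$. For undirected graphs, $P=I$ works.

### B. Convergence of the inter-event steps

**Theorem 1.** Under Assumptions 1 and 2, there are $\delta_1,K>0$, depending only on $H,P,S,h$, with the following property. Let $f$ be positive and nonincreasing, and put
$$\alpha=\limsup_{k\to\infty}\frac1h\log\frac{f(t_k)}{f(t_{k+1})}.$$
Suppose that $1/s^*+\alpha hs^*<\delta_1$ and that $x(0)$ has a nonzero component in a critical eigenspace. Then the shared trigger (4) gives $\|x(k)\|=O(f(t_k))$ and
$$\limsup_{l\to\infty}\Big|\frac{s_l}{s^*}-1\Big|\le K\Big(\frac1{s^*}+\alpha hs^*\Big).\tag{8}$$
In particular, if $\alpha=0$, then $\limsup_l|s_l-\bar\mu/\mu|\le K$, however small $\mu$ is.

*Proof:* Use the norm in (4). In the corresponding inner product, $Z=I-\bar\mu M$ is normal with spectral radius one, and $\pm1$ are not eigenvalues. Put $b=1/s^*$, and choose $\beta>\alpha hs^*$ with $b+\beta<\delta_1$. Write $f_k=f(t_k)$, so that $f_{k+1}\ge e^{-\beta b}f_k$ for large $k$.

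Every eigenvalue $\lambda$ of $\bar\mu M$ satisfies $|\lambda|^2\le2\operatorname{Re}\lambda$, and hence $|1-b\lambda|^2\le1-b(1-b)|\lambda|^2$. For $b\le1/2$, this gives $\|I-\mu M\|\le1-cb$ with $c=\min|\lambda|^2/4$. Also $\|\mu M\|\le2b$ and $\|x(k)-y(k)\|\le f_k$. By (5), for large $k$,
$$\frac{\|x(k+1)\|}{f_{k+1}}\le e^{\beta b}\Big((1-cb)\frac{\|x(k)\|}{f_k}+2b\Big).$$
If $\beta\le c/2$, then $\|x(k)\|/f_k$ is eventually bounded by a constant depending only on $c$.

Let $k_l$ be the tick of the $l$-th broadcast, and define
$$\tau_l=bs_l,\qquad z_l=\bar\mu Mx(k_l),\qquad F_l=\tau_l\|z_l\|,\qquad d_l=1/\tau_l-1.$$
Between broadcasts, $x(k_l+s)=x(k_l)-sbz_l$. Therefore $z_{l+1}=\tau_l(d_lI+Z)z_l$. The unimodular eigenvalues of $Z$ are non-real, so the critical component of $z_l$ never vanishes. In particular, there are infinitely many broadcasts.

The trigger fires at $k_{l+1}$ and not before, so
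$$F_l>f_{k_{l+1}},\qquad(1-b/\tau_l)F_l\le f_{k_{l+1}-1}.\tag{9}$$
For large $l$, the first inequality gives $1/\tau_l\le2e^{\beta\tau_l}\|x(k_l)\|/f_{k_l}$. Treating $\tau_l\le1$ and $\tau_l>1$ separately, we obtain $1/\tau_l\le B$ for large $l$, where $B$ depends only on $c$.

Take $\delta_1\le1/(2B)$. Then (9) and the bounds on $f$ give, for large $l$,
$$(1-bB)e^{-2\beta\tau_{l+1}}\le\frac{F_{l+1}}{F_l}\le\frac1{1-bB}.$$
Put $u_l=z_l/\|z_l\|$ and $\rho_l=\|z_{l+1}\|/F_l=F_{l+1}/(\tau_{l+1}F_l)$. The last display shows that (6) holds for large $l$ with $\delta=2B^2b+2\beta$.

For small $\delta_1$, Lemma 2 yields $\limsup|d_l|\le K_0\delta\le1/2$. Hence $\limsup|\tau_l-1|\le2K_0\delta$. Letting $\beta\downarrow\alpha hs^*$ proves (8). ∎

**Remark 1.** Let the graph be undirected with largest eigenvalue $\lambda_N$, and let $\omega=\|S\|>0$ and $h<\pi/\omega$. Since $1/c_q=\frac{\omega_q}2(\cot\frac{\omega_qh}2+\jmath)$, read as $1/h$ when $\omega_q=0$, Assumption 2 holds with $P=I$, and
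$$hs^*=\frac{\omega h\cot(\omega h/2)}{\mu\lambda_N}.$$
Thus the leading term of the inter-event time decreases with $h$ and vanishes at the first pathological period $\pi/\omega$. It does not depend on the size of the threshold.

**Remark 2.** Lemma 2 fails for a real critical mode. For $Z=-1$ and $|d_0|<1$, the exact recursion is $d_{l+1}=-d_l$, which is the two-cycle of [12].

### C. The continuous case

**Corollary 1.** Under Assumption 1, replace the held signals in (2) by continuous predictions $\dot{\hat\eta}_i=S\hat\eta_i$, and monitor (4) continuously, with $P^{1/2}HP^{-1/2}$ normal. Let $f$ be positive, nonincreasing and $C^1$, with $\dot f/f\to0$. Suppose that $\min_p\operatorname{Re}(1/\lambda_p)$ is attained only by non-real eigenvalues, one of which is excited by the initial error. Then the inter-event times converge to $\frac2\mu\min_p\operatorname{Re}(1/\lambda_p)$.

*Proof:* Now $\dot x=-\mu(H\otimes I_n)y$. Measure time in units of the claimed limit. The preceding proof applies with $b=0$, since $\|x\|/f$ satisfies the corresponding differential inequality and $F_l$ equals the threshold at the next event. So (6) eventually holds with $\delta=2\beta$, for every small $\beta>0$. ∎

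## IV. Inter-Event Analysis of the Local Triggers

### A. The weakly damped limit

**Assumption 3.** The graph is undirected, the eigenvalues $\lambda_1<\dots<\lambda_N$ are linearly independent over $\mathbb Q$, and $\omega=\|S\|>0$.

**Remark 3.** The independence holds for almost all weights on any undirected graph satisfying Assumption 1. Fix a nonzero integer vector $(k_p)$. The product of $\sum_pk_{\pi(p)}\lambda_p$ over all permutations $\pi$ is a polynomial in the weights. Give the edges of a spanning tree the weights $\delta,\dots,\delta^N$ and all other edges weight zero. Then $H=B^T\operatorname{diag}(\delta,\dots,\delta^N)B$ with $B$ fixed and invertible, so the eigenvalues have exactly these orders as $\delta\to0$. Hence the polynomial is not identically zero.

For $h<\pi/\omega$, define
$$\varepsilon=\cos\frac{\omega h}2,\qquad L=\frac{\omega\cot(\omega h/2)}{2\mu},\qquad\Delta=\frac\varepsilon L.\tag{10}$$
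This section concerns the limit $\varepsilon\to0$, $L\to\infty$, taken in any manner. The first condition says that $h$ approaches the first pathological period. Since $s^*=2L/\lambda_N$, the second says that the gain is small compared with its upper limit.

The thresholds are
$$f_i(t_k)=\varepsilon\sigma_ie^{-\beta\varepsilon\Delta k},\qquad\sigma_i>0,\quad0\le\beta<\lambda_1.\tag{11}$$
The numbers $\sigma_i,\beta$ and the initial error stay fixed in the limit. The factor $\varepsilon$ makes the error sustained by the triggers comparable to the initial error. When every sample is broadcast, the error decays like $e^{-(\lambda_1+o(1))\varepsilon\Delta k}$. So $\beta<\lambda_1$ is the slow-threshold condition of [1, Theorem 3].

Let $m$ be the multiplicity of the eigenvalue $\jmath\omega$ of $S$. Identify $\ker(S^2+\omega^2I)$ isometrically with $\mathbb C^m$, so that $S$ acts as $-\jmath\omega$. On this component, $\mu M$ acts as $\Delta(\varepsilon+\jmath\sqrt{1-\varepsilon^2})H$.

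Let $X_i(k)\in\mathbb C^m$ be this component of $e^{\beta\varepsilon\Delta k}x_i(k)$. Let $(\phi_{ip})$ be an orthogonal matrix whose $p$-th column is an eigenvector for $\lambda_p$. Define the phases and modal amplitudes
$$\vartheta_p(k)=-\lambda_p\Delta k,\qquad\xi_p(k)=e^{-\jmath\vartheta_p(k)}\sum_i\phi_{ip}X_i(k).$$

### B. Periodic and event-triggered broadcast rates

For $\tau\in(0,\infty)^N$, put
$$\gamma_p(\tau)=\beta-\lambda_p+\frac{\lambda_p^2}2\sum_i\phi_{ip}^2\tau_i.\tag{12}$$
The next theorem, proved in Appendix B, identifies the periodic schedules that keep up with the thresholds.

**Theorem 2.** Under Assumptions 1 and 3, fix $\tau$ and let follower $i$ broadcast every $\lceil\tau_iL\rceil$ ticks. For sufficiently small $\varepsilon+1/L$:

1. if $\max_p\gamma_p(\tau)<0$, then $e^{\beta\varepsilon\Delta k}x(k)\to0$ for every initial error;
2. if $\max_p\gamma_p(\tau)>0$, then $e^{\beta\varepsilon\Delta k}x(k)$ is unbounded for some initial error.

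The infimum of the weighted broadcast rate over such schedules is therefore
$$R^*=\min\Big\{\sum_i\frac{\sigma_i^2}{\tau_i}\ :\ \gamma_p(\tau)\le0,\ p=1,\dots,N\Big\}.\tag{13}$$
The feasible set is bounded and the cost is strictly convex, so there is a unique minimizer $\tau^*$. It lies on the boundary between the two cases of Theorem 2. For equal thresholds, the cost is proportional to the total broadcast rate.

Let $n_i(k)$ count the broadcasts of follower $i$ up to tick $k$. The corresponding cost of the event-triggered observer is
$$R(k)=\frac Lk\sum_i\sigma_i^2n_i(k).$$

**Theorem 3.** Under Assumptions 1 and 3, use the local triggers (3) with thresholds (11). Fix the initial error and $\delta>0$. For sufficiently small $\varepsilon+1/L$:

1. (Rate bounds) If $\xi_p(0)\ne0$ for all $p$, then
$$\tfrac12R^*-\delta\le\liminf_{k\to\infty}R(k)\le\limsup_{k\to\infty}R(k)\le R^*+\delta.$$
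2. (Optimal periods) If $X_1(0),\dots,X_N(0)$ are linearly independent over $\mathbb C$, then
$$\limsup_{l\to\infty}\Big|\frac{s_l^i}L-\tau_i^*\Big|\le\delta,\qquad i=1,\dots,N.$$

The first hypothesis holds for almost every initial error. The second does so when $m\ge N$. Both conclusions concern infinite time at fixed $h$ and $\mu$. The rest of this section proves the theorem.

### C. The averaged error dynamics

For $\xi=(\xi_1,\dots,\xi_N)$, define
$$V_i(\xi,\vartheta)=\sum_p\lambda_p\phi_{ip}e^{\jmath\vartheta_p}\xi_p,\qquad r_i(\xi)=\frac{\langle|V_i|\rangle}{\sigma_i}.$$
With the convention $0/|0|=0$, let
$$g_p(\xi)=(\beta-\lambda_p)\xi_p+\frac{\lambda_p}2\sum_i\sigma_i\phi_{ip}\Big\langle e^{-\jmath\vartheta_p}\frac{V_i}{|V_i|}\Big\rangle.\tag{14}$$
Call $T=\varepsilon\Delta k$ the slow time. The following averaging lemma is proved in Appendix B.

**Lemma 4.** The amplitudes $\xi(k)$ are bounded and Lipschitz in slow time, uniformly for small $\varepsilon+1/L$. Take any sequence of parameters with $\varepsilon+1/L\to0$ and any sequence of starting ticks. Along a subsequence, the amplitudes from those ticks onward converge locally uniformly to a *limit curve* $\xi(T)$, and:

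(a) $\dot\xi=g(\xi)$ almost everywhere;

(b) on each slow interval, $L$ times the number of broadcasts of follower $i$ per tick tends to the mean of $r_i(\xi(T))$.

Moreover, for each fixed $\varsigma>0$:

(c) if $|V_i|\ge\varsigma$ at a broadcast of follower $i$ with $\varepsilon\Delta k\ge\sqrt\varepsilon$, then the next inter-event step is $L(\sigma_i/|V_i|+o(1))$, uniformly in $k$.

Introduce the potential
$$J(\xi)=2\sum_i\sigma_i\langle|V_i|\rangle-2\sum_p(\lambda_p-\beta)|\xi_p|^2.$$
Consider a set on which a prescribed collection of the $\xi_p$ is nonzero and the others vanish. On this set each $V_i$ is either identically zero or nonzero for almost all $\vartheta$. By dominated convergence, the restriction of $J$ is $C^1$ with gradient $4g$. Note that $g_p=0$ when $\xi_p=0$, because $V_i$ then does not depend on $\vartheta_p$.

There are finitely many such sets. By Lemma 3, $J$ takes only finitely many values at zeros of $g$. Since $J$ is locally Lipschitz, every limit curve satisfies, almost everywhere,
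$$\frac{dJ}{dT}=4\|g\|^2,\qquad\sum_i\sigma_i^2r_i=J-\frac d{dT}\|\xi\|^2.\tag{15}$$
Thus $J$ is nondecreasing, and its long-run mean equals the weighted broadcast rate.

Feasibility of $\tau^*$ gives
$$\sum_i\tau_i^*\langle|V_i|^2\rangle=\sum_p\lambda_p^2|\xi_p|^2\sum_i\phi_{ip}^2\tau_i^*\le2\sum_p(\lambda_p-\beta)|\xi_p|^2.$$
Expanding the squares, we obtain for every $\xi$
$$\sum_i\tau_i^*\Big\langle\Big(|V_i|-\frac{\sigma_i}{\tau_i^*}\Big)^2\Big\rangle\le R^*-J(\xi).\tag{16}$$
The opposite bound holds because, if the followers broadcast too rarely, some mode must grow.

**Lemma 5.** Along a limit curve, $\lim_{T\to\infty}J\ge\kappa R^*$. Here $\kappa=1/2$ if all $\xi_p(0)$ are nonzero, and $\kappa=1$ if they are linearly independent.

*Proof:* We show that there are integrable functions $D_p\ge0$ on $[0,\infty)$ such that
$$\frac d{dT}\log|\xi_p|\ge\beta-\lambda_p+\frac{\lambda_p^2}2\sum_i\phi_{ip}^2\frac\kappa{r_i}-D_p.\tag{17}$$
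Fix $p$ and split $V_i=A_i+B_i$, where $A_i=\lambda_p\phi_{ip}e^{\jmath\vartheta_p}\xi_p$ and $B_i$ does not depend on $\vartheta_p$. By (14),
$$\frac d{dT}\log|\xi_p|=\beta-\lambda_p+\frac1{2|\xi_p|^2}\sum_i\sigma_i\Big\langle\frac{A_i\cdot V_i}{|V_i|}\Big\rangle.\tag{18}$$

**Case 1. $\kappa=1/2$:** For vectors $A\ne0$ and $B$, let $F(z)=|zA+B|$ for $z\in\mathbb C$. This function is convex and Lipschitz, and it is smooth except at one point at most. With $U=(zA+B)/F$, its Laplacian is
$$\frac{2|A|^2-(A\cdot U)^2-(\jmath A\cdot U)^2}F\ge\frac{|A|^2}F.$$
By Green's formula, the mean of the radial derivative $zA\cdot U$ over the unit circle is half the mean of the Laplacian over the unit disc. By Jensen's inequality, it is at least $|A|^2/(2\bar F)$, where $\bar F$ is the mean of $F$ over the disc. Since $F$ is subharmonic, $\bar F$ is at most its mean over the circle.

Apply this with $z=e^{\jmath\vartheta_p}$, average over the other angles, and use Jensen's inequality again. The result is
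$$\Big\langle\frac{A_i\cdot V_i}{|V_i|}\Big\rangle\ge\frac{|A_i|^2}{2\langle|V_i|\rangle}.$$
This gives (17) with $D_p=0$. It also shows that no $\xi_p$ reaches zero.

**Case 2. $\kappa=1$:** Let $\Xi$ be the matrix with rows $\xi_p$. While these rows are independent, no $V_i$ vanishes, and (14) reads $\dot\Xi=W\Xi$ for a matrix $W$ with diagonal entries
$$W_{pp}=\beta-\lambda_p+\frac{\lambda_p^2}2\sum_i\sigma_i\phi_{ip}^2\Big\langle\frac1{|V_i|}\Big\rangle.$$
Hence $\frac12\frac d{dT}\log\det(\Xi\Xi^*)=\sum_pW_{pp}\ge-\operatorname{tr}H$, so the rows remain independent. By (18),
$$\frac d{dT}\log|\xi_p|=W_{pp}-D_p,\qquad D_p=-\frac1{2|\xi_p|^2}\sum_i\sigma_i\Big\langle\frac{A_i\cdot B_i}{|A_i+B_i|}\Big\rangle.$$
Pairing $\vartheta_p$ with $\vartheta_p+\pi$ shows that $D_p\ge0$, because
$$(A\cdot B)\big(|B+A|^{-1}-|B-A|^{-1}\big)\le0.$$
Moreover,
$$\sum_pD_p=\frac12\frac d{dT}\log\frac{\det(\Xi\Xi^*)}{\prod_p|\xi_p|^2}.$$
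The ratio is at most one by Hadamard's inequality, so every $D_p$ is integrable. Finally, $\sigma_i\langle1/|V_i|\rangle\ge1/r_i$, which gives (17).

In both cases, let $\bar r$ be a limit point, as $T\to\infty$, of the mean of $(r_1,\dots,r_N)$ over $[0,T]$. Average (17), using Jensen's inequality and the boundedness of $\xi_p$. Every row of $(\phi_{ip})$ is nonzero, so all $\bar r_i$ are positive, and $\tau_i=\kappa/\bar r_i$ is feasible in (13). By (15), $\lim J=\sum_i\sigma_i^2\bar r_i\ge\kappa R^*$. ∎

### D. From the averaged dynamics to infinite time

*Proof of Theorem 3:* It suffices to show that every parameter sequence with $\varepsilon+1/L\to0$ has a subsequence along which the conclusions hold. Take $\kappa=1/2$ for part 1 and $\kappa=1$ for part 2. Independence of the $X_i(0)$ is equivalent to independence of the $\xi_p(0)$. Choose $J_0<\kappa R^*$, as close to $\kappa R^*$ as needed, which is not a value of $J$ at a zero of $g$.

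*Step 1: the potential stays above $J_0$.* By Lemmas 4 and 5, along a subsequence there are a fixed slow time $T_0$ and a constant $c>0$ such that $J(\xi(k))>J_0+c$ at slow time $T_0$. We claim that, far enough along this subsequence, $J(\xi(k))>J_0$ at all later ticks.

Otherwise, consider the first later tick with $J\le J_0$. By the Lipschitz bound, it comes at least some fixed slow time $T_1>0$ after $T_0$. Start a limit curve $T_1$ before that tick. It satisfies $J\ge J_0$ on $[0,T_1]$ and $J=J_0$ at $T_1$. By (15), $J\equiv J_0$ and $g=0$ almost everywhere on that interval. This contradicts the choice of $J_0$.

*Step 2: part 1.* By Step 1 and (16), every limit curve started after $T_0$ satisfies $J_0\le J\le R^*$. By (15), its mean of $\sum_i\sigma_i^2r_i$ over $[0,T_2]$ lies in $[J_0-C/T_2,\,R^*+C/T_2]$, where $C$ bounds $\|\xi\|^2$.

By Lemma 4(b), the actual weighted rate satisfies the same bounds, up to $o(1)$, on every slow interval of length $T_2$ after $T_0$. The error is uniform because the starting ticks in Lemma 4 are arbitrary. Take $T_2$ large and concatenate such intervals.

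*Step 3: part 2.* By Step 1 and (16), at all late ticks the mean square of $|V_i|-\sigma_i/\tau_i^*$ is at most $(R^*-J_0)/\tau_i^*$. The functions $V_i(\xi(k),\cdot)$ are uniformly Lipschitz in $\vartheta$. So $|V_i|$ is uniformly close to $\sigma_i/\tau_i^*$ when $J_0$ is close to $R^*$. Lemma 4(c) completes the proof. ∎

**Remark 4.** At a maximizer of $J$, equality in (16) shows that the energies $2|\xi_p|^2$ are Lagrange multipliers for (13). They play the role that link prices play in congestion control [15]. Here no price has to be communicated, because each follower senses the modes through the growth of its own prediction error.

**Remark 5.** Let $\beta=0$ and $\sigma_i=1$. Since $H\preceq2\operatorname{diag}(H_{ii})$, the choice $\tau_i=1/H_{ii}$ is feasible, and so $R^*\le\sum_iH_{ii}$. A common period costs $N\lambda_N/2\ge N\max_iH_{ii}/2$. Local triggers can therefore save a large factor over a common period. By Theorem 3, choosing unequal periods recovers all but a factor of two of this saving.

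## V. Numerical Examples

The values below are computed from the formulas and are not simulation results.

### A. Example 1: A shared trigger on a directed graph

In Example 1 of [1], $\omega=100$, $h=0.2$ and $\bar\mu\approx50.23$. The matrix $H$ has distinct eigenvalues. The critical eigenvalues come from $2.4196\pm0.6063\jmath$ and have arguments $\pm0.82$, so Assumption 2 holds for a suitable $P$.

For $f(t)=\sigma/(1+t)$ and small $\mu$, Theorem 1 gives late inter-event steps of $\bar\mu/\mu+O(1)$. This holds for every $\sigma>0$ and almost every initial error.

### B. Example 2: Optimal periods on a path

Example 2 of [1] uses
$$H=\begin{bmatrix}2&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix}.$$
Its eigenvalues $0.198$, $1.555$ and $3.247$ are the roots of an irreducible cubic with nonzero trace, so they are rationally independent.

Take $\beta=0$ and $\sigma_i=1$. Only the constraint $p=3$ is active in (13), so $\tau_i^*$ is proportional to $1/|\phi_{i3}|$. This gives
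$$\tau^*\approx(0.629,\ 0.505,\ 1.134),\qquad R^*\approx4.45.$$
The best common period is $0.616$, at cost $4.87$. For $m\ge3$, Theorem 3 shows that the followers approach the three different periods $\tau_i^*L$.

### C. Example 3: Sharpness of the rate bounds

Take $N=2$, $m=1$, $\beta=0$ and $\sigma_i=1$. Join the followers by an edge of weight one, and join each to the leader with an irrational weight $w>2$. Then $\lambda_1=w$, $\lambda_2=w+2$ and $R^*=\lambda_2$. Near $(|\xi_1|,|\xi_2|)=(1/\sqrt2,0)$,
$$J=2\sqrt2\Big(\lambda_1|\xi_1|+\frac{\lambda_2^2|\xi_2|^2}{4\lambda_1|\xi_1|}\Big)-2\lambda_1|\xi_1|^2-2\lambda_2|\xi_2|^2+O(|\xi_2|^4).$$
Since $\lambda_2<2\lambda_1$, this point is a strict local maximum in the two moduli, with value $\lambda_1$.

Steps 1 and 2 of the proof of Theorem 3 apply to a small superlevel component around it. For an open set of initial errors, the long-run cost therefore tends to $\frac w{w+2}R^*$, which approaches $R^*/2$ as $w\downarrow2$. The maximum at $(0,1/\sqrt2)$ gives cost $R^*$ in the same way. So neither constant in part 1 can be improved, and the independence hypothesis in part 2 cannot be dropped.

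## VI. Conclusions

In the two settings studied, the stability limits of periodic broadcasting govern the long-run behavior of threshold triggering. A shared trigger approaches the largest stabilizing common period. Weakly damped local triggers come within a factor of two of the optimal multi-rate allocation, and they find that allocation when the initial errors are independent.

The results have three limitations. The smallness conditions come from compactness and are not explicit. The benchmark (13) covers constant periods of order $L$, not arbitrary open-loop schedules. The behavior of local triggers on directed graphs, or away from the weakly damped limit, is not determined here.

## Appendix A

For $|\zeta|=1$, put $c=(1-\operatorname{Re}\zeta)/2\in[0,1]$ and $\Pi_\zeta(x)=1-c+ce^{-4x}$. Direct calculation gives
$$\frac{|d+\zeta|^2}{(1+d)^2}=\Pi_\zeta(\operatorname{artanh}d),\qquad|d|<1,\tag{A.1}$$
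and, for $x,x'\ge0$,
$$\Pi_\zeta(x+x')-\Pi_\zeta(x)\Pi_\zeta(x')=c(1-c)(1-e^{-4x})(1-e^{-4x'})\ge0.\tag{A.2}$$

*Proof of Lemma 1:* Use induction on $\nu$, the case $\nu=0$ being trivial. Put $a=-d_0$ and $b=\tanh\sum_{l=1}^{\nu-1}\operatorname{artanh}d_l$. By the induction hypothesis, $0\le b\le a$. Iterating (6) gives
$$(1+d_\nu)u_\nu=(Z-aI)\prod_{l=1}^{\nu-1}\frac{d_lI+Z}{1+d_l}\,u_0.$$
By the spectral theorem and the maximum principle, the norm of a polynomial in $Z$ is at most its maximum modulus on the unit circle. Using (A.1) and (A.2) to merge the factors,
$$1+d_\nu\le\max_{|\zeta|=1}\frac{|(\zeta-a)(\zeta+b)|}{1+b}\le\frac{1+(a-b)+ab}{1+b}.$$
Therefore
$$d_\nu\le\frac{a-b}{1+b}\le\frac{a-b}{1-ab}=\tanh(\operatorname{artanh}a-\operatorname{artanh}b),$$
which is the claim. ∎

The next proof follows the dominant component through undershoots and overshoots, as in [12]. There an overshoot lasts one step, whereas Lemma 1 handles overshoots of any length. The use of invariant measures is borrowed from permanence theory [16].

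*Proof of Lemma 2:* **(1) A trapping neighborhood.** Let $w(u)\in[0,\infty]$ be the ratio of the norms of the components of $u$ in $\mathcal U^\perp$ and in $\mathcal U$. Choose $\varrho<1$ strictly larger than $|\operatorname{Re}\zeta|$ for every unimodular eigenvalue $\zeta$, and strictly larger than the modulus of every other eigenvalue.

For small $|d|$, the unimodular eigenvalues satisfy $\big||d+\zeta|-1\big|\le\varrho|d|$. Hence, for small $\varsigma$, on the open set $\mathcal O=\{(d,u):|d|<\varsigma,\ w(u)<\varsigma\}$ we have
$$w(u_{l+1})\le\varrho\,w(u_l),\qquad|d_{l+1}|\le\varrho|d_l|+w(u_l)^2+\delta.$$
If $\varrho+2\varsigma\le1$ and $\delta\le\varsigma^2$, then $\mathcal O$ is invariant. A solution that enters it satisfies $\limsup|d_l|\le\delta/(1-\varrho)$.

**(2) Every solution enters $\mathcal O$ when $\delta$ is small.** Otherwise, there are solutions avoiding $\mathcal O$ for a sequence $\delta\to0$. After passing to a subsequence, each has a nonzero initial component in the eigenspace of the same unimodular eigenvalue $\zeta$.

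At step $l$, the norm of that component of $u_l$ is multiplied by $e^{\Lambda(d_l,u_l)}$, where
$$\Lambda(d,u)=\log|d+\zeta|-\log\|(dI+Z)u\|.$$
Since $\|u_l\|=1$, the partial sums of $\Lambda$ along each solution are bounded above. Since $\zeta$ is non-real, $\Lambda$ is bounded below and lower semicontinuous.

The sequences $(d_l,u_l)_{l\ge0}$ with $-1\le d_l\le B$ form a compact space. For each solution, take a weak limit of the empirical measures of its shifts, and then take a weak limit as $\delta\to0$. The resulting measure is shift-invariant and satisfies $\mathbb E\Lambda\le0$. It is carried by sequences that avoid $\mathcal O$ and satisfy (6) with $\delta=0$. Replace it by an ergodic component with the same properties.

Now $\|(d_0I+Z)u_0\|=1+d_1$, so invariance gives
$$\mathbb E\,G(d_0)\le0,\qquad G(d)=\log\frac{|d+\zeta|}{1+d}.\tag{A.3}$$
In particular, $d_l>-1$ almost surely. Since $1$ is not an eigenvalue, $d_l>0$ implies $d_{l+1}<d_l$. By invariance, $d_0\le0$ must have positive probability. So almost every sequence, after finitely many terms, splits into finite blocks of the type in Lemma 1. On each block, $\sum\operatorname{artanh}d_l\le0$.

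Here $0<c<1$. By (A.1) and the strict concavity of the logarithm,
$$G_0(d):=G(d)+2c\operatorname{artanh}d\ge0,$$
with equality only at $d=0$. Summing over blocks and applying the ergodic theorem gives $\mathbb EG\ge\mathbb EG_0$. By (A.3), all $d_l$ vanish almost surely.

Then $u_l=Z^lu_0$ is a unit vector for all $l$, which forces $u_0\in\mathcal U$. So $(d_0,u_0)\in\mathcal O$, a contradiction. ∎

## Appendix B

*Proof of Lemma 4:* All $o(1)$ terms refer to $\varepsilon+1/L\to0$ and are uniform in $k$. Put
$$\mathcal E_i(k)=\varepsilon^{-1}e^{\beta\varepsilon\Delta k}\big(x_i(k)-y_i(k)\big),$$
and let $E_i$ be its component in $\mathbb C^m$. The triggers enforce $|\mathcal E_i|\le\sigma_i$.

**(1) Compactness.** We have
$$e^{\jmath\lambda_p\Delta}\big(1-\Delta\lambda_p(\varepsilon+\jmath\sqrt{1-\varepsilon^2})\big)=1-\varepsilon\Delta\big(\lambda_p+O(\varepsilon+1/L)\big).$$
So (5) gives
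$$\frac{\xi_p(k+1)-\xi_p(k)}{\varepsilon\Delta}=(\beta-\lambda_p+o(1))\xi_p+\jmath\lambda_pe^{-\jmath\vartheta_p}\sum_i\phi_{ip}E_i+o(1).\tag{B.1}$$
Since $\beta<\lambda_1$, the amplitudes are uniformly bounded and uniformly Lipschitz in slow time. The Arzelà–Ascoli theorem gives the limit curves.

At the other frequencies of $S$, $\operatorname{Re}c_q$ stays bounded away from zero as $h\to\pi/\omega$. The corresponding components of $e^{\beta\varepsilon\Delta k}x$ contract by a factor $1-c\Delta$ per tick, for some $c>0$, and receive an input of size $O(\varepsilon\Delta)$. They are therefore bounded, and they are $O(\varepsilon)$ after slow time $\sqrt\varepsilon$. This initial interval does not affect (a) or (b).

**(2) The sawtooth.** After the initial interval, (5) shows that in each tick $\mathcal E_i$ changes by
$$L^{-1}\big(-\jmath V_i(\xi(k),\vartheta(k))+o(1)\big).\tag{B.2}$$
It is then reset to zero if its norm exceeds $\sigma_i$.

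Divide time into windows of $\lceil L/\sqrt\varepsilon\,\rceil$ ticks. Within any window, $\xi$ and $\vartheta$ change by $o(1)$, so $V_i$ is constant up to $o(1)$. Fix $\varsigma>0$.

If $|V_i|\ge\varsigma$, a reset occurs within $O(L/\varsigma)$ ticks. From then on, $\mathcal E_i$ repeatedly travels from $0$ to $-\jmath\sigma_iV_i/|V_i|$ at constant speed, up to $o(1)$. Each trip takes $L(\sigma_i/|V_i|+o(1))$ ticks, which proves (c). The number of trips in the window tends to infinity. So the mean of $E_i$ over the window is $-\jmath\sigma_iV_i/(2|V_i|)+o(1)$, and $L$ times the number of broadcasts per tick is $|V_i|/\sigma_i+o(1)$.

If $|V_i|<\varsigma$, then (B.2) shows that the last quantity is $O(\varsigma)+o(1)$.

**(3) Averaging over the phases.** By Assumption 3, the linear flow with frequencies $\lambda_p$ is uniquely ergodic on the torus. It is sampled with step $\Delta\to0$ and runs for time $1/\varepsilon$ per unit of slow time. Hence, for continuous $\Phi$ and any slow interval,
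$$\varepsilon\Delta\sum_k\Phi(\xi(k),\vartheta(k))\to\int\langle\Phi(\xi(T),\cdot)\rangle\,dT.$$
Taking $\Phi=|V_i|$ and letting $\varsigma\to0$ proves (b).

For (a), consider a compact interval on which $\xi_p(T)\ne0$. Only indices $i$ with $\phi_{ip}\ne0$ occur in (B.1). For these, $V_i$ vanishes for at most one $\vartheta_p$ once the other angles are fixed. So the limiting fraction of ticks with $|V_i|\le2\varsigma$ tends to zero with $\varsigma$.

Sum (B.1) and use (2) to replace $E_i$ by the continuous function $-\jmath\sigma_iV_i/(2\max\{|V_i|,\varsigma\})$. Passing to the limit and then letting $\varsigma\to0$ gives $\dot\xi_p=g_p(\xi)$. On the set where $\xi_p(T)=0$, both sides vanish almost everywhere. ∎

*Proof of Theorem 2:* The system is now linear, and the frequencies of $S$ decouple, so each can be treated separately. While $\|x-y\|\le\|x\|$, the state changes by $O(\Delta)\|x\|$ per tick. Each hold lasts $O(L)$ ticks and $L\Delta=\varepsilon$. By induction, $\|x-y\|=O(\varepsilon)\|x\|$ at all times. Frequencies below $\omega$ therefore contract by a factor $1-c\Delta$ per tick, even after the scaling by $e^{\beta\varepsilon\Delta k}$.

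At frequency $\omega$, equations (B.1) and (B.2) hold with additive errors $o(\|\xi\|)$. Each trip of the sawtooth now takes $\lceil\tau_iL\rceil$ ticks, so the mean of $E_i$ is $-\jmath\tau_iV_i/2+o(\|\xi\|)$. Also $\langle e^{-\jmath\vartheta_p}V_i\rangle=\lambda_p\phi_{ip}\xi_p$. Averaging as above shows that each unit of slow time maps $\xi_p$ to
$$e^{\gamma_p(\tau)}\xi_p+o(\|\xi\|),$$
uniformly in the starting tick.

If all $\gamma_p$ are negative, $\|\xi\|$ decays geometrically. If $\max_p\gamma_p>0$, consider the cone in which the modes attaining this maximum carry at least half of $\|\xi\|^2$. This cone is invariant, and within it the norm of those modes grows geometrically. ∎
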